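# Recovering the links from Monte Carlo estimates of PageRank: how many iterations are sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

A Monte Carlo estimate of PageRank is usually read as the true vector plus harmless noise. We ask what this noise discloses to an observer who knows the damping factor and sees only independent estimates for one fixed graph. Of the five algorithms analyzed by Avrachenkov, Litvak, Nemirovsky and Osipova, exactly one has an output distribution that always determines the graph: the end-point method with cyclic start. Suppose that it runs $m$ walks from each of the $n$ pages, that out-degrees are at most $d\le n/4$, and that no PageRank exceeds $\omega/n$. For a fixed damping factor, we recover all links by linear programming from $O(md^2\omega^3\log n)$ estimates. This order is optimal when $d,\omega\ge5$ and $d\omega\le n^{1-\delta}$ for a fixed $\delta>0$. With random start, the same method discloses nothing beyond PageRank. The visit counts of the complete path method with cyclic start determine every link that lies on a cycle, but can hide other links. On large strongly connected graphs with bounded $m,d,\omega$, they disclose the whole graph after $\Theta(\log n)$ runs in the worst case.

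## 1 Introduction

A search engine or a reputation system may wish to publish scores while keeping the underlying links private. For PageRank [4] this seems reasonable, because $n$ scores say little about $n^2$ possible links. Consider a directed graph on the pages $1,\dots,n$, $n\ge2$, without self-links. Put $Q_{ij}=1/k$ if $j$ is one of the $k$ pages to which $i$ links, and $Q_{ij}=0$ otherwise. Let $P$ be obtained from $Q$ by replacing the zero row of each dangling page with the uniform distribution. For a damping factor $c\in(0,1)$, write
$$
\kappa=1-c,\qquad A=I-cP,\qquad Z=A^{-1}.
$$
The PageRank vector is then
$$
\pi=\frac{\kappa}{n}\,\mathbf 1^TZ. \tag{1}
$$
For instance, all graphs in which every page has $d$ incoming and $d$ outgoing links have the same, uniform, PageRank.

Avrachenkov, Litvak, Nemirovsky and Osipova [2] compare five Monte Carlo algorithms for computing (1). They recommend a *cyclic start*, in which every page launches the same number of walks, because it gives a smaller variance than a random start. They show that one walk per page already estimates the important pages well, and they propose to keep the simulation running so that fresh estimates are always available.

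This leads to the question of the present paper. *If the successive estimates are published, what do they disclose besides PageRank, and how quickly?* The answer depends on the start. The variance that the cyclic start removes is a function of the graph, and it can be measured from outside. On the regular graphs just mentioned, the exact PageRank discloses no link, whereas $O(d^2\log n)$ one-iteration end-point estimates disclose all of them.

We know of no earlier treatment of this question. The closest work is by Hoskins, Musco, Musco and Tsourakakis [8], who reconstruct a graph from pairwise similarities, including the full matrix of personalized PageRank values. Our observer receives no pairwise data and is never told where a walk began. Bernstein and Sheldon [3] estimate a Markov chain from anonymous counts through the covariance between consecutive time steps. Here only one count vector is seen per run, and covariances do not determine the graph. End-point counts have a Poisson multinomial distribution. Such distributions are learned in total variation in [7], whereas we need their parameters.

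We borrow whitening and tensor power iteration from [1], and estimation of an inverse matrix by linear programming from [6]. Independent component analysis is used to identify linear systems with feedback in [9], and sample sizes for finding the strong components of such systems are studied in [11]. Those models have independent noise coordinates, which our counts lack. Moreover, we have far fewer than $n$ samples in the main case of interest, so the empirical covariance cannot be inverted.

The paper is arranged as follows. Section 2 describes the observations and gives a reconstruction algorithm. Section 3 contains the main results: matching upper and lower bounds for the end-point method, and a reconstruction theorem for the complete path method. Section 4 gives examples in which links stay hidden, and Section 5 concludes. The proofs are in the Appendix.

## 2 Monte Carlo releases and their inversion

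At each step a walk stops with probability $\kappa$ and otherwise moves according to $P$. If $Q$ is used instead, the walk also stops at dangling pages. We keep the numbering of [2]. Each algorithm simulates $mn$ independent walks, and the starting page counts as a visit.

| Algorithm | Start | Matrix | What is counted at each page |
|---|---|---|---|
| 1 | uniformly random | $P$ | end-points |
| 2 | $m$ walks per page | $P$ | end-points |
| 3 | $m$ walks per page | $P$ | all visits |
| 4 | $m$ walks per page | $Q$ | all visits |
| 5 | uniformly random | $Q$ | all visits |

A *release* is the vector $N=(N_1,\dots,N_n)^T$ of counts from one execution. In Algorithms 1–3 the PageRank estimate is a known multiple of $N$. In Algorithms 4 and 5 it is $N/\sum_jN_j$; we return to this normalization after Theorem 3.

The observer sees $M$ independent releases for the same graph, and knows $n,c,m$ and the bounds $d,\omega$ defined next. Put $\mu=n\pi$, so that $\mu_j\ge\kappa$. Let $\mathcal G(n,d,\omega)$ be the class of graphs with out-degrees at most $d$ and $\max_j\mu_j\le\omega$. Necessarily $\omega\ge1$. Unless stated otherwise, $C$ denotes a positive constant that depends only on $c$ and may change from line to line.

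A release of Algorithm 1 is multinomial with parameters $mn$ and $\pi$, so its law depends on the graph only through PageRank.

In Algorithm 2, a walk from $i$ ends at $j$ with probability $\kappa Z_{ij}$. Hence
$$
\mathbb EN=m\mu^T,\qquad \operatorname{Cov}(N)=m\bigl(\operatorname{diag}(\mu)-\kappa^2Z^TZ\bigr).
$$
For two independent releases, the matrix
$$
U(N,N')=\frac{\operatorname{diag}(N)-\frac12(N-N')(N-N')^T}{m\kappa^2} \tag{2}
$$
is therefore an unbiased estimator of $Z^TZ$. The inverse of $Z^TZ$ is $G=AA^T$. This matrix does not determine $A$, since it is the same for a directed cycle and its reversal. We therefore also use third moments.

Products of vectors will be taken coordinatewise. Define
$$
T(f,g,h)=\sum_i(Zf)_i(Zg)_i(Zh)_i .
$$
Given four independent releases $N^0,\dots,N^3$, put $\Delta_k(f)=f\cdot(N^0-N^k)$ and
$$
\begin{aligned}
\Theta(f,g,h)=\frac1{2m\kappa^3}\Bigl[&\Delta_1(f)\Delta_2(g)\Delta_3(h)+2\,(fgh)\cdot N^0\\
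&-\tfrac12\bigl(\Delta_1(fg)\Delta_1(h)+\Delta_1(fh)\Delta_1(g)+\Delta_1(gh)\Delta_1(f)\bigr)\Bigr].
\end{aligned} \tag{3}
$$
Then $\mathbb E\Theta=T$. Indeed, the expectation of the bracket is a joint third central moment, plus twice a mean, minus three covariances. Each of these is additive over independent walks. A walk with end-point $X$ contributes $2\,\mathbb Ef(X)\,\mathbb Eg(X)\,\mathbb Eh(X)$, and $\mathbb Ef(X)=\kappa(Zf)_i$ if it starts at $i$.

Let $e_u$ be the $u$-th unit vector. Since $ZG=A^T$, we have
$$
H_{uvt}:=T(Ge_u,Ge_v,Ge_t)=\sum_jA_{uj}A_{vj}A_{tj}. \tag{4}
$$
The following algorithm estimates $G$ and $H$ and then extracts $A$. It uses an accuracy parameter $\eta\in(0,1]$ and a sufficiently large constant $C_0$ depending on $c$.

**Algorithm R (reconstruction from end-point counts).** *Divide the releases into three equal batches.*

1. *Let $\hat\mu$ be the average of $N/m$ over the first batch, and set*
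$$
\mathcal K=\Bigl\{f\in\mathbb R^n:\ \|f\|_\infty\le2,\ \sum_j\hat\mu_j|f_j|\le8\omega\Bigr\}.
$$
2. *Put $\lambda=C_0\log(e\omega/\eta)$. In the second batch, cap every count $N_j$ at $\tau_j=\lambda m\hat\mu_j$. Pair the capped releases, and let $\hat S$ be the average of (2). For each page $u$, find $f^u\in\mathcal K$ such that*
$$
|g^T\hat Sf^u-g_u|\le\eta\quad\text{for all }g\in\mathcal K. \tag{5}
$$
*Let $\hat G$ be the matrix with columns $f^u$.*
3. *Divide the third batch into quadruples, and these into $\lceil C_0\log n\rceil$ equal groups. Let $\hat H_{uvt}$ be the median of the group averages of $\Theta(f^u,f^v,f^t)$.*
4. *For each $u$, start from $x=e_u$ and repeat the following $\lceil C_0\log(e/\eta)\rceil$ times: replace $x$ by a probability vector $x'$ minimizing*
$$
\Bigl\|\hat Gx'-\kappa\,\frac{\hat H(x,x,\cdot)}{x^T\hat Gx}\Bigr\|_\infty .
$$
*Take $\hat Gx/\kappa$ as column $u$ of $\hat A$. Return $\hat P=(I-\hat A)/c$.*

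Here $\hat H(x,x,\cdot)_t=\sum_{u,v}\hat H_{uvt}x_ux_v$. Condition (5) is a linear program of polynomial size, because $\mathcal K$ is symmetric and, by duality,
$$
\max_{g\in\mathcal K}g\cdot v=\min_{\rho\ge0}\Bigl\{8\omega\rho+2\sum_j(|v_j|-\rho\hat\mu_j)_+\Bigr\}.
$$
If a step cannot be carried out, the output is arbitrary.

## 3 Sample Size Analysis

The first theorem needs no assumption on sparsity or connectivity.

**Theorem 1.** *Let $P$ be any stochastic matrix with $\max_j n\pi_j\le\omega$, and let $\varepsilon\in(0,1)$. Given*
$$
M\ge C\,m\,\omega^3\varepsilon^{-2}\log n
$$
*releases of Algorithm 2, Algorithm R with $\eta=\varepsilon/C$ satisfies $\max_{u,v}|\hat P_{uv}-P_{uv}|\le\varepsilon$ with probability at least $1-1/n$. It solves $O(n\log(e/\varepsilon))$ linear programs of size polynomial in $n$, and otherwise uses a number of arithmetic operations polynomial in $n$ and $M$.*

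**Proof.** See the Appendix.

For a graph in $\mathcal G(n,d,\omega)$ with $d\le n/4$, a link has $P_{uv}\ge1/d$ and a non-link has $P_{uv}\le1/(4d)$. With $\varepsilon=1/(4d)$, the links are thus exactly the pairs for which $\hat P_{uv}>1/(2d)$. So $O(md^2\omega^3\log n)$ releases suffice to recover the graph. The next theorem shows that each factor is needed, whatever computing power the observer has.

**Theorem 2.** *Let $d,\omega\ge5$ and $n\ge4d\omega$. If a procedure recovers each graph in $\mathcal G(n,d,\omega)$ with probability at least $1/2$ from $M$ releases of Algorithm 2, then*
$$
M\ge\frac1C\,m\,d^2\omega^3\log\frac{n}{d\omega}.
$$

**Proof.** See the Appendix.

Consequently, when $d,\omega\ge5$, $d\omega\le n^{1-\delta}$ and $n$ is large, the number of releases needed in the worst case is
$$
\Theta\bigl(m\,d^2\,\omega^3\log n\bigr), \tag{6}
$$
with constants depending only on $c$ and $\delta$.

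The exponents have a simple explanation. The direction of a link may first appear in a third moment, as a signal of size $m/d$. Among pages of PageRank about $\omega/n$, the noise in that moment has size $(m\omega)^{3/2}$. The squared ratio of noise to signal is $md^2\omega^3$. Thus a large PageRank, which makes the score of a page easy to estimate, can make its links slow to leak. Also, a more accurate release, with larger $m$, leaks less.

We turn to the complete path method favored in [2]. It records more of each walk, yet its counts do not always determine the graph (Example 2 below). They do so under a connectivity condition.

**Theorem 3.** *Consider releases of Algorithm 4.*

*(a) For every graph, the law of a release determines the set of links that lie on directed cycles.*

*(b) For fixed $c,m,d,\omega$ there are constants $L$ and $C_1$ with the following property. Among the graphs in $\mathcal G(n,d,\omega)$ in which every page can be reached from at least $L$ pages, the true graph can be identified from $C_1\log n$ releases with probability at least $1-1/n$. This class contains its strongly connected graphs whenever $n\ge L$.*

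*(c) For fixed $c$ and $m$, recovery with probability $1/2$ requires $\Omega(\log n)$ releases, even for strongly connected graphs with $d=\omega=1$.*

**Proof.** See the Appendix.

The constant $C_1$ comes from a compactness argument and is not explicit. On graphs without dangling pages Algorithms 3 and 4 have the same counts, so the theorem covers both.

In part (b) it is enough to see the normalized estimates, at the price of a failure probability $O(n^{-1}\log n)$. To see this, let $q_{ij}\le c$ be the probability that the walk from $i$ is at $j$ at some positive time. Then $\sum_iq_{ij}\le\omega/\kappa$, so
$$
\mathbb P(N_j=m)=\prod_i(1-q_{ij})^m\ge e^{-m\omega/\kappa^2}.
$$
Resampling one walk changes the number of pages with $N_j=m$ by at most the total length of the old and new walks. By the Efron–Stein inequality [5], that number has variance $O(n)$. By Chebyshev's inequality, $\min_jN_j=m$ with probability $1-O(1/n)$, and this fixes the normalization.

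## 4 Examples

The first two examples show that Algorithm 2 is the only one of the five whose law always determines the graph. They hold for all $c$ and $m$.

**Example 1 (random start).** Take a directed cycle on $n\ge3$ pages and its reversal. Both have uniform PageRank, so Algorithm 1 cannot distinguish them. A walk with uniform start on one cycle, read backwards, is distributed as a walk with uniform start on the other. It has the same visit counts, so Algorithm 5 cannot distinguish them either.

**Example 2 (complete path with cyclic start).** Take three pages with links $1\to2$, $2\to3$ and $3\to2$. Add eight pages forming one 4-cycle and two 2-cycles. In the first graph, the pages of the 4-cycle also link to page 1, and those of the 2-cycles also link to page 2. In the second graph these two targets are exchanged. The graphs are not isomorphic.

A walk that starts on an added cycle eventually stops there or leaves for good. Which of these happens is independent of its path on the cycle, and it leaves with probability $c/(2-c)$. Hence the counts on the eight added pages are independent of those on pages $1,2,3$. In both graphs, $4m$ walks may enter at page 1 and $4m$ may enter at page 2. The two graphs therefore give the same law under Algorithms 3 and 4.

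**Example 3 (a hidden orientation).** This is the construction behind Theorem 2. Let $d,\omega\ge5$ and $k=d\lfloor\omega/5\rfloor$, so that $d\omega/10\le k\le d\omega/5$. A *block* with orientation $\sigma=\pm1$ consists of:

- $d-3$ *drain* pages forming a directed cycle;
- three *core* pages $t_0,t_1,t_2$, where $t_i$ links to all drains and to $t_{i+\sigma}$, with indices modulo 3;
- $k$ *feeder* pages, each linking to the $d$ core and drain pages.

A block has $k+d\le2d\omega/5$ pages. A walk at a core page moves to the next core page with probability $r=c/(d-2)\le c/3$.

Suppose that the block is a component of a graph without dangling pages. By symmetry, $\mu_j$ equals $\kappa$ at a feeder, is at most $(1+k/d)/(1-r)\le\omega$ at a core page, and is at most $(k+d)/(d-3)\le\omega$ at a drain. The orientation affects only the end-points of the walks that start in the core. The feeders cover this effect with noise.

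## 5 Conclusions

The cyclic start improves the accuracy of Monte Carlo PageRank, but it also writes the graph into the estimation error. For the end-point method, (6) gives the order of the number of releases needed to read the graph back, in the stated range of parameters. For the complete path method we have found this order only when $m,d,\omega$ are bounded and the graph satisfies a connectivity condition. Its dependence on $d$ and $\omega$ remains open. All results assume a graph that does not change between releases, and we have not optimized the dependence on $c$.

## Appendix: The proofs of Theorems 1–3

### The proof of Theorem 1

Write $\|f\|_\mu=\sum_j\mu_j|f_j|$. Until further notice, assume that
$$
\mu_j/2\le\hat\mu_j\le2\mu_j\quad\text{for all }j. \tag{7}
$$
Every $f\in\mathcal K$ then has $\|f\|_\mu\le16\omega$. If $f$ is a product of at most three vectors of $\mathcal K$, then $f\cdot N$ is a sum of independent terms bounded by 8, with total variance at most $m\sum_j\mu_jf_j^2\le Cm\omega$. Bernstein's inequality gives
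$$
\mathbb P\bigl(|f\cdot N-\mathbb E f\cdot N|>t\bigr)\le Ce^{-t^2/(Cm\omega)}+Ce^{-t/C}. \tag{8}
$$
We also use its moment form [5, Theorem 2.10]. If $X$ is centered and $\mathbb E|X|^k\le k!\,vb^{k-2}/2$ for all $k\ge2$, then the average of $M'$ independent copies exceeds $\sqrt{2vx/M'}+bx/M'$ in absolute value with probability at most $2e^{-x}$.

**Lemma 1.** *If the second batch contains $M'\ge C\omega^3\eta^{-2}\log n$ pairs, then with probability at least $1-1/(3n)$,*
$$
|f^T\hat Sg-\langle Zf,Zg\rangle|\le\eta\quad\text{for all }f,g\in\mathcal K. \tag{9}
$$

**Proof.** By bilinearity it suffices to consider vertices of $\mathcal K$. A vertex has at most one coordinate with absolute value in $(0,2)$, since two such coordinates could be perturbed in both directions within $\mathcal K$. If there is one, the weighted constraint is tight and determines its absolute value. By (7), the support of a vertex has $\mu$-weight at most $9\omega$, and hence at most $9\omega/\kappa$ elements. So there are at most $\exp(C\omega\log n)$ pairs of vertices.

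Fix vertices $f,g$, and let $J$ be the union of their supports. Write $\tilde N$ for the capped release, and put $E=\sum_{j\in J}(N_j-\tau_j)_+$. For $I\subset J$, the total count $N(I)$ is a sum of independent Bernoulli variables, so $\mathbb Ee^{N(I)}\le e^{2m\mu(I)}$. Therefore
$$
\mathbb Ee^{E}\le\sum_{I\subset J}\mathbb Ee^{N(I)-\tau(I)}
\le\bigl(1+e^{-(\lambda/2-2)\kappa}\bigr)^{|J|}\le1+\delta .
$$
Here $\delta=c_0\eta^2/\omega$, and $c_0\in(0,1)$ can be made as small as we wish by increasing $C_0$. It follows that $\mathbb EE\le\delta$, $\mathbb EE^2\le2\delta$ and $\mathbb P(E>t)\le2e^{-t}$.

For a pair $N,N'$, put $X_f=f\cdot(\tilde N-\tilde N')$. Then
$$
m\kappa^2f^TU(\tilde N,\tilde N')g=(fg)\cdot\tilde N-\tfrac12X_fX_g. \tag{10}
$$
Capping changes $X_f$ and $X_g$ by at most $2(E+E')$, where $E'$ is the excess of $N'$. It changes the first term by at most $4E$. By (8) and the Cauchy–Schwarz inequality, it changes the expectation of (10) by at most $C\sqrt{\delta m\omega}$. This is at most $m\kappa^2\eta/2$ for small $c_0$.

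The variable $X_f$ satisfies a tail bound of the form (8), and also $|X_f|\le\sum_j|f_j|\tau_j\le8\lambda m\omega$. Integrate the tail up to this bound, using $t^{2k-1}\le(8\lambda m\omega)^{k-2}t^{k+1}$ in the exponential term. For $k\ge2$ this gives
$$
\mathbb E|X_f|^{2k}\le k!\,C^k(m\omega)^2(\lambda m\omega)^{k-2}.
$$
The same bound holds for $\mathbb E|X_fX_g|^k$ by Cauchy–Schwarz. By (8) and the tail bound on $E$, it also holds for the $k$-th absolute central moment of $(fg)\cdot\tilde N$.

Apply the moment form of Bernstein's inequality to (10), with $x=C\omega\log n$, and take a union bound over the vertices. With the required probability, every $f^T\hat Sg$ is within
$$
C\sqrt{\frac{\omega^3\log n}{M'}}+C\,\frac{\lambda\omega^2\log n}{M'}
$$
of its mean. Since $\lambda\eta/\omega\le C_0$, this is at most $\eta/2$ when the constant in the hypothesis is large enough. ∎

**Lemma 2.** *Suppose that $\hat G$ and $\hat H$ differ entrywise from $G$ and $H$ by at most $25\eta$, where $\eta\le1/C$. Then step 4 returns $\hat A$ with entrywise error at most $C\eta$.*

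**Proof.** For a probability vector $x$, let $y=A^Tx$. Then $\|y\|_1\le2$, and
$$
Gx=Ay,\qquad x^TGx=\|y\|_2^2,\qquad H(x,x,\cdot)=Ay^2 .
$$
Replacing $G,H$ by their estimates changes each entry of these quantities by at most $25\eta$.

Put $\bar y=\kappa y^2/\|y\|_2^2$. Since $\kappa Z$ is stochastic, $\bar x=Z^T\bar y$ is a probability vector, and $G\bar x=A\bar y$. If $\|y\|_2\ge\kappa/3$, the target vector in step 4 is within $C\eta$ of $A\bar y$. The candidate $\bar x$ shows that the minimum in that step is at most $C\eta$. Hence $y'=A^Tx'$ satisfies $\|A(y'-\bar y)\|_\infty\le C\eta$. Multiplying by $Z$, whose row sums are $1/\kappa$, we get
$$
\|y'-\bar y\|_\infty\le C\eta. \tag{11}
$$

Define $R(y)=\sum_{j\ne u}y_j^2/y_u^2$. We claim that $y_u\ge\kappa/3$ and $R(y)\le c^2$ throughout the iteration. Initially $y$ is row $u$ of $A$, so
$$
y_u=1-cP_{uu}\ge\kappa,\qquad \sum_{j\ne u}|y_j|=c(1-P_{uu})\le cy_u .
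$$
If the claim holds for $y$, then $\bar y_u=\kappa/(1+R(y))\ge\kappa/2$ and $R(\bar y)\le R(y)^2$. Moreover,
$$
\sum_j|(y'_j)^2-\bar y_j^2|\le(\|y'\|_1+\|\bar y\|_1)\|y'-\bar y\|_\infty\le C\eta .
$$
For small $\eta$ it follows that $y'_u\ge\kappa/3$ and
$$
R(y')\le R(y)^2+C\eta\le c^2R(y)+C\eta\le c^2 .
$$
This proves the claim, and shows that $R(y)\le C\eta$ before the last iteration. In that iteration $\|\bar y-\kappa e_u\|_\infty\le\kappa R(y)\le C\eta$. By (11), $\hat Gx'/\kappa$ is within $C\eta$ of $Ae_u$. ∎

Letting $\eta\to0$ in Lemma 2 shows that $G$ and $H$, and hence the law of a release, determine $P$.

**Proof of Theorem 1.** Since $\mu_j\ge\kappa$, Chernoff's bound gives (7) with probability at least $1-1/(3n)$. Assume (7) and (9).

From $\mu A=\kappa\mathbf 1^T$ we get $c(\mu P)_j\le\mu_j$. Hence $\|Ae_j\|_\mu\le2\omega$ and $\|Ae_j\|_\infty\le1$. Also $Ge_u=\sum_jA_{uj}Ae_j$, with $\sum_j|A_{uj}|\le2$. Thus $\mathcal K$ contains all the vectors $Ae_j$ and $Ge_u$. Since $\langle Zg,ZGe_u\rangle=g_u$, the vector $Ge_u$ is feasible for (5).

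Let $f^u$ be any solution, and put $y^u=Zf^u$. By (5) and (9),
$$
|\langle Zg,y^u\rangle-g_u|\le2\eta\quad\text{for all }g\in\mathcal K .
$$
The choices $g=Ae_j$ and $g=f^u$ give, respectively,
$$
|y^u_j-A_{uj}|\le2\eta,\qquad \|y^u\|_2\le2. \tag{12}
$$
As $f^u-Ge_u=A(y^u-A^Te_u)$, the entrywise error of $\hat G$ is at most $4\eta$.

Next, $T(f^u,f^v,f^t)=\sum_jy^u_jy^v_jy^t_j$. Replace the three factors one at a time by the rows of $A$, which have Euclidean norm at most 2. By (12) and Cauchy–Schwarz,
$$
|T(f^u,f^v,f^t)-H_{uvt}|\le24\eta .
$$

The third batch is independent of the vectors $f^u$. By (8), the differences $\Delta_k(\cdot)$ in (3) have sixth moments at most $C(m\omega)^3$. Hölder's inequality then gives $\operatorname{Var}\Theta\le Cm\omega^3$. Each group contains at least $Cm\omega^3\eta^{-2}$ quadruples, so its average is within $\eta$ of $T$ with probability at least $3/4$. By the usual median-of-means argument [10], namely Hoeffding's inequality for the number of inaccurate groups, all $n^3$ medians are within $\eta$ of their targets with probability at least $1-1/(3n)$.

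Thus $\hat H$ has entrywise error at most $25\eta$, and Lemma 2 completes the proof. ∎

### The proof of Theorem 2

Let $h^2(p,q)=\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$, and call $1-h^2/2$ the *affinity*. We use the following standard facts [12, Chapter 2]. The distance $h$ is a metric and does not increase when the same random transformation is applied to both laws. Affinity is multiplicative over independent observations. Any test between two equally likely hypotheses has error probability at least one quarter of the squared affinity.

In the block of Example 3, a walk that enters the drains ends at a uniformly distributed drain. We therefore merge the drains into one class $*$. A feeder walk that does not stop at once ends in the classes $0,1,2,*$ with probabilities
$$
\nu=(\theta,\theta,\theta,1-3\theta),\qquad \theta=\frac{\kappa}{d(1-r)}\in\Bigl[\frac\kappa d,\frac1d\Bigr].
$$
These do not depend on $\sigma$, and $\nu_*\ge2/5$. A walk from a core page ends in $*$ with probability $\rho=(c-r)/(1-r)\ge2c/3$.

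Let $Y_\sigma$ be the class counts of three walks, one from each core page. Let $B_K$ be an independent multinomial vector with parameters $K$ and $\nu$.

**Lemma 3.** *For $K\ge15$, the laws $p_\pm$ of $Y_\pm+B_K$ satisfy $h^2(p_+,p_-)\le Cd/K^3$.*

**Proof.** The generating functions of $Y_+$ and $Y_-$ are homogeneous cubics in $s_0,s_1,s_2,s_*$. Any transposition of core variables exchanges them. Their difference is therefore
$$
\gamma V(s),\qquad V(s)=(s_0-s_1)(s_1-s_2)(s_2-s_0),
$$
for some number $\gamma$. The outcome $s_0^2s_1$ requires the walk from $t_2$ to begin with its core link. So it has probability at most $r$ under either orientation, and $|\gamma|\le r\le C/d$.

Let $\xi_1,\dots,\xi_{K+3}$ be independent with law $\nu$, and let $p_0$ be the law of their class counts. Define $\varphi(i,j,l)$ as the coefficient of $s_is_js_l$ in $V$, divided by $3\theta^3$. Each monomial of $V$ corresponds to three ordered triples, so
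$$
\mathbb E\bigl[\varphi(\xi_1,\xi_2,\xi_3)s_{\xi_1}s_{\xi_2}s_{\xi_3}\bigr]=V(s).
$$
By exchangeability,
$$
p_+(x)-p_-(x)=\gamma\,p_0(x)\,\bar\varphi(x),
$$
where $\bar\varphi$ is the average of $\varphi$ over all three-element subsets of the $K+3$ variables. This average is a function of the counts $x$.

The signs in $V$ give $\mathbb E[\varphi\mid\xi_1,\xi_2]=0$, so distinct subsets contribute orthogonal terms. Also $\mathbb E\varphi^2=2/\theta^3$. As for any degenerate U-statistic, we obtain
$$
\mathbb E\bar\varphi^2=\frac{2}{\theta^3\binom{K+3}3}\le\frac{Cd^3}{K^3}.
$$

Considering the event that all three core walks end in $*$, we find that for $x_*\ge K/5$,
$$
p_\pm(x)\ge\rho^3p_0(x)\frac{x_*(x_*-1)(x_*-2)}{\nu_*^3(K+3)(K+2)(K+1)}\ge\frac{p_0(x)}C .
$$
These $x$ contribute at most
$$
\sum_x\frac{(p_+(x)-p_-(x))^2}{p_+(x)+p_-(x)}\le C\gamma^2\,\mathbb E\bar\varphi^2\le\frac{Cd}{K^3}
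$$
to $h^2$. The remaining $x$ contribute at most $2\,\mathbb P((B_K)_*<K/5)\le2e^{-2K/25}\le C/K^3$, by Hoeffding's inequality. ∎

**Proof of Theorem 2.** Consider one release restricted to one block. Condition on which feeder walks do not stop at once. Their number $K$ is binomial with parameters $mk$ and $c$, under either orientation.

The release is obtained from $B_K$ plus $m$ independent copies of $Y_\sigma$, by a random transformation that does not depend on $\sigma$. This transformation spreads the class $*$ over the drains and adds the remaining walks. Change the $m$ copies from $Y_+$ to $Y_-$ one at a time. By Lemma 3 and the triangle inequality, the conditional squared distance is at most $Cm^2d/K^3$ when $K\ge15$.

Now average over the conditioning. Since $\mathbb P(K<cmk/2)\le e^{-cmk/8}$ and $k\ge d\omega/10$, the two laws of the block's release satisfy
$$
h^2\le\frac{C}{md^2\omega^3}. \tag{13}
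$$
If $cmk/2<15$, all parameters are bounded in terms of $c$, and (13) holds after increasing $C$.

Let $\alpha$ be the affinity of these laws. If the right side of (13) is at most 1, then $-\log\alpha\le h^2$. Otherwise $md^2\omega^3$ is bounded, and we use $\alpha\ge(1-r)^{3m}$. This holds because the laws agree on the event that no walk from the core begins with a core link. In both cases,
$$
-\log\alpha\le\frac{C}{md^2\omega^3}.
$$

Take $g=\lfloor(n-2)/(k+d)\rfloor$ blocks, and put the remaining pages on a directed cycle. The hypotheses give $g\ge2n/(d\omega)\ge8$. Choose the orientations independently and uniformly. The resulting graph belongs to $\mathcal G(n,d,\omega)$.

The blocks yield independent observations, so the best probability of finding all orientations is at most $(1-\alpha^{2M}/4)^g$. If $M\le C^{-1}md^2\omega^3\log g$ with $C$ large enough, then $\alpha^{2M}\ge g^{-1/2}$. The probability of success is then at most $e^{-\sqrt g/4}<1/2$. ∎

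### The proof of Theorem 3

Let $W=(I-cQ)^{-1}$, with entries $w_{ij}$. Fix distinct pages $u,v$, and write
$$
a=w_{uu},\quad b=w_{vv},\quad p=w_{vu},\quad q=w_{uv},\quad (x_i,y_i)=(w_{iu},w_{iv}).
$$
By the strong Markov property, $p\le ca$ and $q\le cb$. Also $a,b\ge1$.

For $\alpha,\beta>0$, let $h_i$ be the expectation of $(1+\alpha)^{-k_u}(1+\beta)^{-k_v}$, where $k_u,k_v$ are the numbers of visits to $u,v$ by one walk from $i$. Conditioning on the first step gives
$$
(I-cQ)(\mathbf 1-h)=\alpha h_ue_u+\beta h_ve_v .
$$
So $h_i=1-x_is-y_it$, where $s=\alpha h_u$ and $t=\beta h_v$. Put $\xi=a+1/\alpha$ and $\zeta=b+1/\beta$. The equations for $i=u,v$ become $\xi s+qt=1$ and $ps+\zeta t=1$, whence
$$
s=\frac{\zeta-q}{\xi\zeta-pq},\qquad t=\frac{\xi-p}{\xi\zeta-pq}. \tag{14}
$$
Therefore
$$
\mathbb E\bigl[(1+\alpha)^{-N_u}(1+\beta)^{-N_v}\bigr]=\prod_i(1-x_is-y_it)^m. \tag{15}
$$

For part (b) we need limits of such expressions. A *profile* consists of numbers $0\le p<a$ and $0\le q<b$, numbers $x_0,y_0\ge0$, and a summable sequence of points $(x_i,y_i)\in[0,\infty)^2$, $i\ge1$, that includes $(a,q)$ and $(p,b)$. Its *transform* is
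$$
\Phi=e^{-x_0s-y_0t}\prod_{i\ge1}(1-x_is-y_it),
$$
viewed through (14) as a function of $\alpha,\beta>0$. A pair of pages gives a profile with $x_0=y_0=0$, and (15) determines its transform.

**Lemma 4.** *If two profiles, the second marked by primes, have the same transform, then $a=a'$, $b=b'$ and $pq=p'q'$. If the first profile has $p>0$, or has a point with $x_i>0$ and $y_i\ne q$, then also $q=q'$.*

**Proof.** Letting $\beta\to0$ gives the function $e^{-x_0s}\prod_i(1-x_is)$ at $s=\alpha/(1+a\alpha)$. This is a nonconstant entire function of $s$. As a function of $\alpha\in\mathbb C$, it is therefore singular exactly at $-1/a$. Hence $a=a'$.

Comparing zeros, each $x>0$ occurs the same finite number $n_1(x)$ of times as a first coordinate in the two profiles. Likewise $b=b'$, and the multiplicities $n_2(y)$ of positive second coordinates agree. By analytic continuation, the transforms agree as functions of $(\xi,\zeta)\in\mathbb C^2$ off the curves $\xi\zeta=pq$ and $\xi\zeta=p'q'$.

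Suppose that $pq>p'q'$, and let $\xi=\zeta$ increase to $-\sqrt{pq}$. For the first profile, $s,t\to-\infty$ and $\Phi\to\infty$, while the second transform stays bounded. This is impossible, so by symmetry $pq=p'q'$.

The $i$-th factor of $\Phi$ equals $F_i/(\xi\zeta-pq)$, where
$$
F_i=(\xi-x_i)(\zeta-y_i)-(x_i-p)(y_i-q).
$$
The polynomial $F_i$ is irreducible unless $x_i=p$ or $y_i=q$. The product converges locally uniformly off the curve $\xi\zeta=pq$. So for $y>0$, the order of vanishing of $\Phi$ along the line $\zeta=y$ is
$$
\begin{cases}n_2(q),&y=q,\\ \#\{i:(x_i,y_i)=(p,y)\},&y\ne q.\end{cases} \tag{16}
$$
The symmetric formula holds for the lines $\xi=x>0$.

Suppose that $q\ne q'$. We first show that $p=p'=0$, and for this we may assume $q>q'$. By (16) for the line $\zeta=q$, all $n_2(q)$ points of the second profile with second coordinate $q$ have first coordinate $p'$. If $p'>0$, the additional point $(p',b)$ gives
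$$
n_1(p')\ge n_2(q)+1 .
$$
In this case $p=p'q'/q<p'$. The line $\xi=p'$ then shows that all $n_1(p')$ points of the first profile with first coordinate $p'$ have second coordinate $q$. The additional point $(a,q)$ gives $n_2(q)\ge n_1(p')+1$, a contradiction. Hence $p'=0$, and then $p=0$.

Finally, suppose in addition that $x_i>0$ and $y_i\ne q$ for some $i$. Then
$$
F_i=\xi\zeta-x_i\zeta-y_i\xi+x_iq
$$
is irreducible. Apart from finitely many points, its zero curve is covered by the countably many curves $F'_j=0$. One of these meets it in infinitely many points, so $F'_j=F_i$ by Bézout's theorem. Comparing coefficients gives $x'_j=x_i$ and $x_iq'=x_iq$, which contradicts $q\ne q'$. ∎

**Proof of Theorem 3.** (a) By Lemma 4, the law of a release determines all $w_{uu}$ and all products $w_{uv}w_{vu}$. Hence it determines the strong components. Within a component $D$ we have $w_{vu}>0$, so the lemma also determines $w_{uv}$. A walk between two pages of $D$ stays in $D$, so $W_{DD}=(I-cQ_{DD})^{-1}$. Inverting gives all links inside $D$.

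(b) Since $Q\le P$ entrywise, the column sums of $W$ are at most $B=\omega/\kappa$. Put
$$
\delta=\frac{c}{4dB},\qquad L=\lfloor2B/\delta\rfloor+1 .
$$
Consider two different graphs in the class, with matrices $W,W'$. We have
$$
c(Q-Q')=W^{-1}(W-W')(W')^{-1}.
$$
The absolute row sums of $W^{-1}$ are at most 2. The absolute column sums of $(W')^{-1}$ are at most $B$, because $I+cQ'\le W'$. Some entry of $Q-Q'$ has absolute value at least $1/d$. Therefore some entry of $W-W'$ has absolute value greater than $\delta$.

After exchanging the graphs if necessary, there is thus a pair $u\ne v$ whose profiles satisfy either $a>a'+\delta$ or $q>q'+\delta$. In the second case, at least $L$ pages reach $u$ in fewer than $L$ steps. Each has $x_i\ge(c/d)^L$, and they cannot all have $y_i>\delta/2$. So the first profile has a *witness* point with
$$
x_i\ge(c/d)^L,\qquad y_i\le\delta/2\le q-\delta/2. \tag{17}
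$$

Enumerate the positive rational pairs $(\alpha,\beta)$. We claim that there is an integer $k$, independent of $n$ and of the two graphs, such that the expectations (15) for these profiles differ by at least $1/k$ at one of the first $k$ pairs.

Otherwise, choose a counterexample for every $k$. Passing to a subsequence, we may assume that all are in the same one of the two cases. In each profile, list first the points of $u$ and $v$, and the witness where there is one. List the others in decreasing order of $x_i+y_i$, padding with zeros. The $j$-th of these other points has $x_i+y_i\le2B/j$.

Pass to a further subsequence along which $a,b,p,q$, every listed point, and the sums $\sum_ix_i$ and $\sum_iy_i$ converge, for both profiles. Let $x_0,y_0$ be the masses lost in the limit. For fixed $\alpha,\beta$, the product over the points after the $j$-th is
$$
\exp\Bigl(-s\sum x_i-t\sum y_i+O(1/j)\Bigr),
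$$
uniformly along the subsequence, with sums over the same points. Hence the transforms converge to those of the two limits. These limits are profiles, because the inequalities $p\le ca$, $q\le cb$ and $a,b\ge1$ persist.

The two limiting transforms are nonnegative and have equal $m$-th powers at all rational pairs. By continuity they are equal. But either $a\ge a'+\delta$, or $q\ge q'+\delta$ and (17) holds. Both alternatives contradict Lemma 4, which proves the claim.

The variables averaged in (15) lie in $[0,1]$. By Hoeffding's inequality, $C_1\log n$ releases estimate these expectations with error less than $1/(2k)$, for all $u\ne v$ and the first $k$ pairs $(\alpha,\beta)$, with probability at least $1-1/n$. By the claim, the true graph is then the only one in the class that agrees with the estimates to this accuracy.

(c) There are $(n-1)!$ directed cycles through all $n$ pages. For each of them, every $N_j$ has mean $m/\kappa$. If the cycle is chosen uniformly, one release therefore has entropy at most $n\log(e(1+m/\kappa))$. By Fano's inequality [12], success with probability $1/2$ requires
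$$
Mn\log\bigl(e(1+m/\kappa)\bigr)\ge\tfrac12\log(n-1)!-\log2 ,
$$
so $M=\Omega(\log n)$. ∎
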